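# SHARP COMPARISONS OF ALTERNATING AND RANDOM COORDINATE SELECTION FOR GIBBS SAMPLING

Claude

*Autonomous unpublished manuscript*

When the neighborhood graph of a Markov random field is bipartite, a Gibbs sampler can update the two classes of coordinates in alternation. Fishman (1996) characterized when this rule converges faster than random selection, in terms of the eigenvalues of both samplers. This paper bounds one spectrum by the other using the graph alone. For slowly converging fields, the worst-case ratio of the two relaxation times lies between a number determined by complete bipartite subgraphs and a number determined by Euclidean embeddings. These numbers agree for many common graphs. The ratio is exactly $1$ on the cubic lattice in every dimension $d\ge2$, where the earlier general bound was $4d^2$. It is exactly $D/(D+1)$ on every tree of maximum degree $D$, and we also determine it for the graph of every deep Boltzmann machine. On an even circle with at least 100 sites, alternation converges faster than random selection for every field. The same constants govern the variance of the sample mean for slowly decorrelating functions.

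*Key words and phrases.* Coordinate selection, Gibbs sampling, Markov random field, relaxation time, systematic scan.

**Introduction.** Fishman (1996) compared several plans for choosing coordinates in a Gibbs sampler, and we retain his numbering. Plan 1 chooses coordinates at random, Plan 2 does so without immediate repetition, and Plan 5 alternates between the two classes of a bipartite neighborhood graph. His main result, Theorem 14, gives a necessary and sufficient condition for Plan 5 to converge faster than Plan 2. Checking it requires the leading eigenvalues of both samplers. It therefore leaves open whether the condition holds on a given graph, including the circle and square lattice that serve as his examples, and how much Plan 5 can lose when it fails.

Later work gives close comparisons for special distributions: those with two coordinates [Qin and Jones (2022)], Gaussian distributions [Roberts and Sahu (1997)] and monotone systems [Peres and Winkler (2013)]. The bounds for arbitrary fields are much weaker. Let $\tau$ and $\tau_5$ denote the relaxation times of random and alternating selection, measured in sweeps of $m$ updates, where $m$ is the number of coordinates. A general deterministic order can lose a factor of order $m^2$ and no more [Gaitonde and Mossel (2024), Kwon (2026)]. For Plan 5, Guo, Kara and Zhang (2018) proved $\tau_5=O(m\tau)$ and showed that complete bipartite graphs attain this order.

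For a graph of maximum degree $D$, the detectability lemma [Aharonov, Arad, Landau and Vazirani (2009), Anshu, Arad and Vidick (2016)] gives $\tau_5\le D^2\tau+\frac12$. Blanca and Rafid (2026) give the corresponding variance contraction for Gibbs samplers. Zhu, Li and Chen (2024) refine the lemma using angles between neighboring updates, which depend on the field. On the $d$-dimensional lattice, these results allow alternation to be $4d^2$ times slower than random selection. The present paper shows that the correct factor is $1$.

Sections 1 and 2 define the plans and their relaxation times. Section 3 contains the main results. It associates two numbers $\omega(G)\le\theta(G)$ with each bipartite graph $G$, proves that every field on $G$ satisfies
$$\tau_5\le\theta(G)\,(1+\sqrt\tau)^2,$$
and shows that no constant below $\omega(G)$ can replace $\theta(G)$.

Section 4 shows that $\omega(G)=\theta(G)$ for cubic, honeycomb and diamond lattices, for trees and for layered networks. On the cubic lattice it obtains $\tau_5\le\tau+d-\frac34$. On long circles it proves that Fishman's condition always holds.

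Section 5 turns to the variance of the sample mean. Fishman conjectured that, for slowly converging fields, faster convergence of Plan 5 brings a variance no larger than that of Plan 2. On the circle, we prove this for slowly decorrelating functions and show that it fails for some other functions.

We write $A\preceq B$ when $B-A$ is positive semidefinite, and we use the following standard facts [Horn and Johnson (1985), Section 7.7; Schoenberg (1938)].

THEOREM 0. (a) *If $A\preceq B$ are symmetric matrices, then each ordered eigenvalue of $A$ is at most the corresponding eigenvalue of $B$. If $A$ is also positive definite, then $B^{-1}\preceq A^{-1}$.*

(b) *For points $z_1,\dots,z_m$ of a Euclidean space and $u\ge0$, the matrix with entries $\exp(-u|z_i-z_j|^2)$ is positive semidefinite.*

**1. Notation and plans.** Let $G$ be a bipartite graph with at least one edge on the coordinates $\mathcal M=\{1,\dots,m\}$, $m\ge3$. Its classes $\mathcal M_1$ and $\mathcal M_2$ have sizes $m_1$ and $m_2$. A *field on $G$* is a strictly positive distribution $\boldsymbol\pi$ on a product of $m$ finite sets, each with at least two elements, such that the conditional distribution of each coordinate given the others depends only on its neighbors in $G$. Let $v$ be the number of states.

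Let $\mathcal H$ be the space of real functions with mean zero under $\boldsymbol\pi$, with inner product $\langle f,g\rangle=\mathrm E_{\boldsymbol\pi}fg$. Unless stated otherwise, all operators act on $\mathcal H$. The transition matrix $P_l$ that updates coordinate $l$ is conditional expectation given the other coordinates, so it is an orthogonal projection. If $i$ and $j$ are not neighbors, then $P_i$ and $P_j$ commute. Define
$$L:=\frac1m\sum_{l=1}^mP_l,\qquad M_i:=\prod_{l\in\mathcal M_i}P_l,\qquad M:=\tfrac12(M_1+M_2).$$
Each $M_i$ is an orthogonal projection.

Let $\beta_1\ge\dots\ge\beta_{v-1}$ and $\gamma_1\ge\dots\ge\gamma_{v-1}$ be the eigenvalues of $L$ and $M$. They lie in $[0,1)$, because a function fixed by every $P_l$ is constant. Testing with a function of a single coordinate gives $\beta_1\ge1-1/m$ and $\gamma_1\ge\frac12$.

PLAN 1. On every step, update a coordinate drawn uniformly from $\mathcal M$.

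PLAN 2. Begin as in Plan 1. On every later step, draw uniformly from the $m-1$ coordinates other than the one just updated.

PLAN 5. Fix an order within each class, and toss a fair coin once to choose the class that goes first. Then update the two classes alternately, one coordinate per step.

A *sweep* consists of $m$ steps. By Proposition 7 and Theorem 12 of Fishman (1996), the expected transition matrices of the three plans for $k$ sweeps are
$$L^{km},\qquad L\Big(\frac{mL-I}{m-1}\Big)^{km-1},\qquad \tfrac12\big[(M_1M_2)^k+(M_2M_1)^k\big]=M(2M-I)^{2k-1}.\tag{1}$$

We also need the projections $E_l:=I-P_l$ and the self-adjoint operators
$$H_i:=\sum_{l\in\mathcal M_i}E_l,\qquad H:=H_1+H_2=m(I-L),\qquad Z:=H_1-H_2,\qquad N:=\tfrac12(M_2-M_1).$$
The assertions below that involve only $M_1$ and $M_2$ belong to the classical theory of two projections [Davis (1958), Halmos (1969)].

PROPOSITION 1. *We have*
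$$N^2=M(I-M),\qquad HM=ZN,\tag{2}$$
$$2(I-M)\preceq H\preceq2m(I-M).\tag{3}$$
*The positive eigenvalues of $M$, with their multiplicities, are symmetric about $\frac12$. The nonzero eigenvalues of $M_1M_2$ are the numbers $(2\gamma_l-1)^2$ with $\gamma_l>\frac12$.*

PROOF. The summands of $H_i$ are commuting projections. Hence $H_i$ has integer eigenvalues between $0$ and $m$, and its null space is the range of $M_i$. This gives (3) and $H_iM_i=0$. It follows that $HM$ and $ZN$ both equal $\frac12(H_1M_2+H_2M_1)$.

Expanding the products gives $M^2+N^2=M$ and $MN+NM=N$. For $0<\gamma<1$, the operator $N$ therefore maps the $\gamma$-eigenspace of $M$ injectively into the $(1-\gamma)$-eigenspace, which proves the symmetry. Taking traces in (1) and pairing $\gamma$ with $1-\gamma$ yields
$$\operatorname{tr}(M_1M_2)^k=\sum_{\gamma_l>1/2}(2\gamma_l-1)^{2k},\qquad k\ge1.$$
These traces determine the nonzero eigenvalues. □

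**2. Measures of convergence.** By (1) and Proposition 1, the geometric rates of convergence per sweep are
$$\rho_1=\beta_1^m,\qquad\rho_2=\Big(\frac{m\beta_1-1}{m-1}\Big)^m,\qquad\rho_5=(2\gamma_1-1)^2.$$
For $\rho_2$ we have used $m\beta_1-1\ge1$. Note that $\rho_2<\rho_1$.

Fishman's Theorem 14 has two cases, according to whether $\gamma_1$ and the smallest positive eigenvalue of $M$ sum to at least $1$. By Proposition 1 their sum is exactly $1$. His condition for Plan 5 to be faster than Plan 2 is thus
$$\gamma_1<\frac12\Big[1+\Big(\frac{m\beta_1-1}{m-1}\Big)^{m/2}\Big],\tag{4}$$
or equivalently $\rho_5<\rho_2$.

Define the relaxation times $\tau_i:=-1/\ln\rho_i$, with $\tau_i=0$ if $\rho_i=0$, and put
$$\tau:=\frac1{m(1-\beta_1)}=\|H^{-1}\|\ge1.$$
The inequalities $x\le-\ln(1-x)\le x/(1-x)$ give
$$\tau-\frac1m\le\tau_1\le\tau,\qquad\Big(1-\frac1m\Big)\tau-\frac1m\le\tau_2\le\Big(1-\frac1m\Big)\tau.\tag{5}$$
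Thus $\tau$ serves as a baseline for both random plans. For Plan 5,
$$\frac{\tau-1}2\le\tau_5\le\frac{\gamma_1}{4(1-\gamma_1)}.\tag{6}$$
To see this, put $c=2\gamma_1-1$ and use $2(1-c)/(1+c)\le-\ln c\le(1-c)/c$, together with the bound $1-c\le1/\tau$ from (3).

By (6), alternation gains at most about a factor of two, as is known for every deterministic order [see Kwon (2026)]. To measure how much it can lose, define
$$\sigma(G):=\lim_{t\to\infty}\ \sup\{\tau_5/\tau:\ \boldsymbol\pi\text{ is a field on }G\text{ with }\tau\ge t\}.$$
The supremum allows all finite state spaces.

**3. Embedding the coordinates.** Our first theorem converts an $m\times m$ matrix, chosen without reference to $\boldsymbol\pi$, into a comparison of the two samplers. Its proof expands a square and uses the positivity of products of commuting projections. Knabe (1988) used this device to bound spectral gaps, and Rai et al. (2024) develop it by semidefinite programming. Here we apply it to the difference $Z$ and then pass to Plan 5 through (2).

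THEOREM 2. *Let $K$ be a symmetric positive semidefinite $m\times m$ matrix, and let $p,q,r$ be numbers with $q>r$ such that*

(i) *$K_{ii}=p$ for all $i$;*

(ii) *$K_{ij}\le q$ for $i,j$ in different classes, with equality when they are neighbors;*

(iii) *$K_{ij}\le r$ for distinct $i,j$ in the same class.*

*Then every field on $G$ satisfies*
$$M(I-M)^{-1}\preceq\frac{2(p-r)}{q-r}\,H^{-1}+\frac{q+r}{q-r}\,I.\tag{7}$$
*In particular,*
$$4\tau_5\le\frac{\gamma_1}{1-\gamma_1}\le\frac{2(p-r)\tau+q+r}{q-r}.\tag{8}$$

PROOF. Fix $g\in\mathcal H$ and let $h:=H^{-1}g$. If $i$ and $j$ are not neighbors, then $E_iE_j$ is an orthogonal projection, so $\langle E_ih,E_jh\rangle\ge0$. Also, $\sum_i\|E_ih\|^2=\langle h,Hh\rangle$. Since $K$ is positive semidefinite, (i)–(iii) give
$$\begin{aligned}0&\le\sum_{i,j}K_{ij}\langle E_ih,E_jh\rangle\\&\le(p-r)\langle h,Hh\rangle+r\big(\|H_1h\|^2+\|H_2h\|^2\big)+2q\langle H_1h,H_2h\rangle\\&=(p-r)\langle h,Hh\rangle+\frac{q+r}2\|Hh\|^2-\frac{q-r}2\|Zh\|^2.\end{aligned}$$
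Therefore
$$(q-r)\|Zh\|^2\le2(p-r)\langle g,H^{-1}g\rangle+(q+r)\|g\|^2.\tag{9}$$

Now let $y:=(I-M)^{-1}g$ and $\alpha:=\langle g,My\rangle$. The two identities in (2) give
$$\|Ny\|^2=\langle y,M(I-M)y\rangle=\alpha,\qquad\alpha=\langle h,HMy\rangle=\langle Zh,Ny\rangle.$$
By the Cauchy–Schwarz inequality, $\alpha\le\|Zh\|^2$. Combining this with (9) proves (7).

Since $G$ has an edge and $K$ is positive semidefinite, $p\ge q>r$. Thus (8) follows from (6) and (7). □

We next remove the need to find such a matrix directly. For $\kappa\ge\frac12$, a *$\kappa$-embedding* of $G$ is a family of points $z_1,\dots,z_m$ in a Euclidean space such that
$$|z_i-z_j|^2\ \begin{cases}=2\kappa-1,&\text{if $i$ and $j$ are neighbors},\\\ge2\kappa-1,&\text{if $i$ and $j$ are in different classes},\\\ge2\kappa,&\text{if $i\ne j$ are in the same class}.\end{cases}$$
Let $\theta(G)$ be the infimum of the $\kappa$ for which a $\kappa$-embedding exists. The definition is in the spirit of the theta number of Lovász (1979).

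If $K$ is as in Theorem 2, then vectors with Gram matrix $K/(2(q-r))$ form an embedding, and so
$$\theta(G)\le\frac{p-r}{2(q-r)}.\tag{10}$$
For example, let $\lambda$ be the spectral radius of the adjacency matrix of $G$. Adding $\lambda I$ to that matrix gives an admissible $K$ with $(p,q,r)=(\lambda,1,0)$. Hence $\theta(G)\le\lambda/2<\infty$.

THEOREM 3. *For every field on $G$ and every $g\in\mathcal H$ with $\|g\|=1$,*
$$\langle g,(I-M)^{-1}g\rangle\le4\theta(G)\big(1+\langle g,H^{-1}g\rangle^{1/2}\big)^2.\tag{11}$$
*Moreover,*
$$\frac1{1-\gamma_l}\le4\theta(G)\Big(1+\frac1{\sqrt{m(1-\beta_l)}}\Big)^2,\qquad1\le l\le v-1,\tag{12}$$
*and consequently*
$$\tau_5\le\theta(G)(1+\sqrt\tau)^2.\tag{13}$$

PROOF. Take a $\kappa$-embedding and $s>0$, and define
$$K_{ij}:=\frac1{s+|z_i-z_j|^2}=\int_0^\infty e^{-su}e^{-u|z_i-z_j|^2}\,du.$$
By Theorem 0(b), $K$ is positive semidefinite. It satisfies (i)–(iii) with
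$$p=\frac1s,\qquad q=\frac1{s+2\kappa-1},\qquad r=\frac1{s+2\kappa}.$$
For these values,
$$\frac{2(p-r)}{q-r}=4\kappa\Big(1+\frac{2\kappa-1}s\Big),\qquad\frac{q+r}{q-r}=2s+4\kappa-1.$$
Add $I$ to both sides of (7), set $s=2\kappa t$ and take the infimum over $\kappa$. This gives
$$(I-M)^{-1}\preceq4\theta(G)\big[(1+1/t)H^{-1}+(1+t)I\big],\qquad t>0.$$
The choice $t=\langle g,H^{-1}g\rangle^{1/2}$ proves (11). The choice $t=[m(1-\beta_l)]^{-1/2}$ and Theorem 0(a) prove (12). Finally, (6) and (12) imply (13). □

For a bound in the opposite direction, let $K_{a,b}$ denote the complete bipartite graph with sides of sizes $a$ and $b$, and define
$$\omega(G):=\max\Big\{\frac{ab}{a+b}:\ G\text{ contains }K_{a,b}\Big\}.$$

THEOREM 4. *There is a sequence of fields on $G$, with binary coordinates, along which $\tau\to\infty$ and $\liminf\tau_5/\tau\ge\omega(G)$.*

The proof is deferred to the Appendix. It uses the hard-core model on a complete bipartite graph, as do Guo, Kara and Zhang (2018); see also the two-islands example of He, De Sa, Mitliagkas and Ré (2016). To obtain the exact constant, we hold the graph fixed and let two balanced activities grow.

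COROLLARY 5. *For every $G$,*
$$\omega(G)\le\sigma(G)\le\theta(G).$$
*If $\theta(G)<1-1/m$, then (4) holds for every field on $G$ with $\tau$ sufficiently large. If $\omega(G)>1-1/m$, then (4) fails for some field on $G$.*

PROOF. Combine Theorems 3 and 4 with (5). □

**4. Common neighborhood systems.** We begin with the lattice, whose two classes consist of the sites with even and with odd coordinate sum.

THEOREM 6. *Let $G$ be a finite subgraph of $\mathbb Z^d$, or of a $d$-dimensional torus whose side lengths are even and at least $4$. Every field on $G$ satisfies*
$$\tau_5\le\min\big\{\tau+d-\tfrac34,\ (1+\sqrt\tau)^2\big\}.$$
*If $G$ contains a cycle of length four, then $\omega(G)=\sigma(G)=\theta(G)=1$.*

PROOF. Take orthonormal vectors $e_{i,n}$, indexed by a direction $i$ and a position $n$ in that direction. On a torus, read $n$ cyclically. Assign to the site $x$ the vector
$$\sum_{i=1}^d(e_{i,x_i}+e_{i,x_i+1}),$$
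and let $K$ be the Gram matrix. Direction $i$ contributes $2$ to $K_{xy}$ if $x_i=y_i$, contributes $1$ if $x_i-y_i=\pm1$, and contributes $0$ otherwise. Thus $K_{xx}=2d$, adjacent lattice sites have $K_{xy}=2d-1$, and all other pairs have $K_{xy}\le2d-2$.

Theorem 2 applies with $(p,q,r)=(2d,2d-1,2d-2)$, and (8) gives the first bound. By (10), $\theta(G)\le1$, so (13) gives the second. A cycle of length four is a copy of $K_{2,2}$ and forces $\omega(G)\ge1$. □

In particular, $\tau_5<\tau_1+d$, whatever the interactions, the state spaces and the size of the lattice. By Corollary 5, condition (4) does fail for some fields on Fishman's square lattice. Theorem 6 and (5) show that the resulting loss $\tau_5-\tau_2$ never exceeds $\frac54+(\tau+1)/m$ sweeps.

Next, take a tree and replace each node $u$ by a *layer* of $n_u\ge1$ coordinates. Declare two coordinates to be neighbors when their layers are adjacent in the tree. We call the resulting graph a *tree of layers*, and we write $\bar n_u$ for the total size of the layers adjacent to $u$.

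THEOREM 7. *If $G$ is a tree of layers, then*
$$\omega(G)=\sigma(G)=\theta(G)=\max_u\frac{n_u\bar n_u}{n_u+\bar n_u}.$$

The embedding that proves this is built in the Appendix.

When every layer has size one, Theorem 7 gives $\sigma(G)=D/(D+1)$ for any tree of maximum degree $D$. If the tree is not a star, then $m\ge D+2$, and (4) holds for all fields with $\tau$ sufficiently large.

When the underlying tree is a path, $G$ is the graph of a deep Boltzmann machine, the principal application in Guo, Kara and Zhang (2018). Two layers of sizes $a$ and $b$ give $\sigma(G)=ab/(a+b)$. Three or more layers of common size $n$ give $\sigma(G)=2n/3$, regardless of depth.

For the next result, consider the subgraph of $\mathbb Z^D$ induced by the points with coordinate sum $0$ or $1$. It is the honeycomb lattice when $D=3$ and the diamond lattice when $D=4$.

PROPOSITION 8. *If $G$ is a finite subgraph of this lattice with a site of degree $D$, then $\omega(G)=\sigma(G)=\theta(G)=D/(D+1)$.*

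PROOF. Project the sites orthogonally onto the hyperplane of coordinate sum zero. Distinct sites of the same class remain at squared distance at least $2$. Sites of different classes are at squared distance at least $1-1/D$, with equality for neighbors. Multiplying squared distances by $\kappa=D/(D+1)$ gives a $\kappa$-embedding. A copy of $K_{1,D}$ supplies the matching lower bound. □

On the circle, no assumption of slow convergence is needed to verify (4).

THEOREM 9. *Let $G$ be a circle with an even number $m$ of sites. Then*
$$\frac23\le\sigma(G)\le\theta(G)\le\frac{2\cos^2(\pi/m)}{4\cos^2(\pi/m)-1}.\tag{14}$$
*If $m\ge100$, then every field on $G$ satisfies (4), so that $\rho_5<\rho_2<\rho_1$.*

The upper bound in (14) tends to $\frac23$ as $m\to\infty$. The proof appears in the Appendix.

Theorem 2 also gives bounds for graphs on which we do not know $\sigma(G)$ exactly.

PROPOSITION 10. *Every field on $G$ satisfies $\tau_5\le\frac12\lambda\tau+\frac14$, where $\lambda\le D$ is the spectral radius of the adjacency matrix. If the edges of $G$ can be directed so that at most $k$ leave each coordinate, then*
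$$\tau_5\le2k\tau+\tfrac34.$$
*In particular, $\tau_5\le4\tau+\frac34$ on every planar bipartite graph.*

PROOF. The first bound is (8) with $(p,q,r)=(\lambda,1,0)$.

For the second, let $k_i$ edges leave $i$, take orthonormal vectors $e_i,e_i'$, $i\in\mathcal M$, and let $K$ be the Gram matrix of the vectors
$$2k\,e_i+\sum_{j:\,i\to j}e_j+\sqrt{k-k_i}\;e_i'.$$
Its diagonal entries equal $4k^2+k$. For coordinates in different classes, the entry is $2k$ if they are neighbors and $0$ otherwise. For distinct coordinates in the same class, the entry counts their common out-neighbors and is at most $k$. Now apply (8) with $(p,q,r)=(4k^2+k,2k,k)$.

The required directions exist whenever every subgraph has at most $k$ times as many edges as vertices [Hakimi (1965)]. By Euler's formula, planar bipartite graphs have this property with $k=2$. □

The graphs $K_{k,b}$ with $b\to\infty$ show that the coefficient $2k$ cannot be reduced below $k$.

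The bounds on $\tau_5$ extend to other deterministic orders. Following Young (1954), call an order $l_1,\dots,l_m$ *consistent* if the coordinates can be given integer levels so that, of any two neighbors, the one updated later is exactly one level higher. Every order on a tree is consistent. So is the lexicographic order on a box in $\mathbb Z^d$, with the coordinate sum as level.

PROPOSITION 11. *If $G$ is connected and the order is consistent, then $P_{l_1}\cdots P_{l_m}$ has spectral radius $\rho_5$.*

PROOF. Number the levels $0,\dots,k$, and let $B_j$ be the product of the $P_l$ on level $j$. Commuting non-neighbors turns the sweep matrix into $B_0B_1\cdots B_k$. If $k\ge2$, this has the same eigenvalues as
$$B_1\cdots B_kB_0=B_1(B_0B_2)B_3\cdots B_k.$$
The last product corresponds to raising level $0$ to level $2$, and it has one level fewer. Repeating the operation leads to $M_1M_2$ or $M_2M_1$, to which Proposition 1 applies. □

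We have not determined $\sigma(G)$ for every bipartite graph, nor whether the additive term in Theorem 6 can be removed.

**5. Variance comparisons.** Fix $g\in\mathcal H$ with $\|g\|=1$. Let $S_0,S_1,\dots$ be the successive states, with $S_0$ drawn from $\boldsymbol\pi$. Under Plan $i$ and Plan 5, respectively, define
$$T_i:=\lim_{n\to\infty}\frac1n\operatorname{var}\sum_{j=1}^ng(S_j),\qquad\tilde T_5:=\lim_{k\to\infty}\frac1k\operatorname{var}\sum_{j=1}^kg(S_{jm}).$$
The limits exist because the covariances decay geometrically and the plans are stationary or periodic in time. With $V:=\langle g,H^{-1}g\rangle$, equation (6) and Theorem 8 of Fishman (1996) give
$$T_1=2mV-1,\qquad(1-1/m)T_1\le T_2\le T_1.\tag{15}$$

By (1), a unit eigenfunction of $M$ with eigenvalue $\gamma$ has
$$\tilde T_5=1+2\sum_{k\ge1}\gamma(2\gamma-1)^{2k-1}.$$
This equals $1/(2(1-\gamma))$ if $\gamma>0$, and $1$ if $\gamma=0$. For general $g$, the difference $\tilde T_5-\frac12\langle g,(I-M)^{-1}g\rangle$ therefore lies in $[0,\frac12]$. Theorem 0(a), (3) and (11) now yield
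$$V\le\tilde T_5\le2\theta(G)(1+\sqrt V)^2+\tfrac12.\tag{16}$$

The next proposition accounts for the observations made within a sweep.

PROPOSITION 12. *For any orders within the two classes,*
$$\big|(T_5/m)^{1/2}-\tilde T_5^{1/2}\big|\le2\sqrt3.$$

PROOF. Neither limit depends on which class goes first. For $T_5$, the two choices differ by a shift in time. For $\tilde T_5$, we have $\langle g,(M_1M_2)^kg\rangle=\langle g,(M_2M_1)^kg\rangle$. Assume that $\mathcal M_1$ goes first, and put
$$Y_t(f):=k^{-1/2}\sum_{j=1}^kf(S_{jm+t}),\qquad-m_2<t\le m_1.$$
As $k\to\infty$, the variance of $Y_0(g)$ tends to $\tilde T_5$, and that of $m^{-1}\sum_tY_t(g)$ tends to $T_5/m$. By the triangle inequality, it suffices to bound the limiting standard deviation of each $Y_t(g)-Y_0(g)$ by $2\sqrt3$.

Let $0\le t\le m_1$ and $f:=(I-M_1)g$. Updates in $\mathcal M_1$ leave the value of $M_1g$ unchanged, so
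$$Y_t(g)-Y_0(g)=Y_t(f)-Y_0(f).$$
Let $P''$ be the product of the first $t$ projections in $\mathcal M_1$, and $P'$ the product of the rest. The functions $f':=P'f$ and $f'':=P''f$ have norm at most $1$ and are annihilated by $M_1$. For $j\ge1$,
$$\operatorname{cov}\big(f(S_t),f(S_{jm+t})\big)=\langle f',M_2(M_1M_2)^{j-1}f''\rangle.$$

Let $C$ be the restriction of $I-M_1$ to the range of $M_2$. It is injective, its adjoint is $C^*=M_2(I-M_1)$, and $C^*C=I-M_2M_1M_2$ on that range. Since $M_2f'=C^*f'$ and $M_2f''=C^*f''$, the covariances sum to
$$\langle f',C(C^*C)^{-1}C^*f''\rangle.$$
This is at most $1$, because $C(C^*C)^{-1}C^*$ is an orthogonal projection. Hence $Y_t(f)$ and $Y_0(f)$ each have limiting variance at most $3$, which gives the required bound. For $t<0$, interchange the two classes. □

THEOREM 13. *For every field on $G$ and every $g$ as above,*
$$(T_1/2)^{1/2}-4m^{1/2}\le T_5^{1/2}\le\theta(G)^{1/2}\big(T_1^{1/2}+8m^{1/2}\big).\tag{17}$$
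*There is also a sequence of fields on $G$ and functions $g$ along which $T_1/m\to\infty$ and $\liminf T_5/T_1\ge\omega(G)$.*

PROOF. The lower bound in (17) follows from Proposition 12 and $m\tilde T_5\ge mV\ge T_1/2$. For the upper bound, write $\theta=\theta(G)$. Proposition 12, (15) and (16) give
$$T_5^{1/2}\le\sqrt{\theta(T_1+1)}+\sqrt{2\theta m}+\big(2^{-1/2}+2\sqrt3\big)\sqrt m.$$
Now use $\theta\ge\frac12$, $m\ge3$ and $3^{-1/2}+\sqrt2+1+2\sqrt6<8$.

For the last assertion, take the fields of Theorem 4, and let $g$ be an eigenfunction of $M$ for $\gamma_1$. By (6), $\tilde T_5=1/(2(1-\gamma_1))\ge2\tau_5\to\infty$. Proposition 12 then gives $T_5/(m\tilde T_5)\to1$. Since $T_1\le2m\tau$,
$$\liminf T_5/T_1\ge\liminf\tau_5/\tau\ge\omega(G).$$
Finally, (3) gives $V\ge\tilde T_5/m$, so $T_1/m\to\infty$. □

The factor $\frac12$ in (17) agrees with the information bounds of Greenwood, McKeague and Wefelmeyer (1998). Whenever $\omega(G)=\theta(G)$, as in Theorems 6 and 7 and Proposition 8, their common value is the exact worst-case limit of $T_5/T_1$ as $T_1/m\to\infty$.

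Fishman (1996, Section 6) conjectured that the variance under Plan 5 is at most that under Plan 2 when Plan 5 converges faster and $\beta_1\ge1-m^{-1-\varepsilon}$. On an even circle with $m\ge6$, we have $\theta(G)\le\frac34$ by (14) and $T_2\ge\frac56T_1$ by (15). Theorem 13 therefore gives $T_5<T_2$ whenever $T_1/m$ exceeds an absolute constant.

Some restriction on $g$ is necessary. Take a circle with $m\ge100$ divisible by $4$. Couple two neighboring coordinates strongly enough that $\beta_1\ge1-m^{-1-\varepsilon}$, and let all the others be independent uniform signs. Plan 5 converges faster by Theorem 9. Let $g$ be the product of $m/4$ of these signs, taken from one class and updated consecutively. Then $Hg=(m/4)g$, so $T_2\le T_1=7$. Under Plan 5, each update of one of these signs replaces $g$ by an independent value, and one value per sweep persists for more than $3m/4$ steps. Hence $T_5>9m/16>T_2$.

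## APPENDIX

PROOF OF THEOREM 4. Let $A\subseteq\mathcal M_1$ and $B\subseteq\mathcal M_2$ be the sides of a copy of $K_{a,b}$ with $ab/(a+b)=\omega(G)$. Make the coordinates outside $A\cup B$ independent fair bits. They add nonnegative integers to the eigenvalues of $H$, regarded as an operator on all functions. They therefore do not change its smallest positive eigenvalue $1/\tau\le1$, and we omit them from the notation.

For $0<\varepsilon<1$, define $u_A,u_B>0$ by $(1+u_A)^a=(1+u_B)^b=1/\varepsilon$. For $\eta>0$ and $x\in\{0,1\}^{A\cup B}$, let
$$\boldsymbol\pi_\eta(x)\propto u_A^{|x_A|}\,u_B^{|x_B|}\,\eta^{|x_A||x_B|},$$
where $|\cdot|$ counts ones. This is a field on $G$. As $\eta\to0$, it converges to a distribution $\boldsymbol\pi_0$ on $\Omega_A\cup\Omega_B$, where $\Omega_A:=\{x_B=0\}$ and $\Omega_B:=\{x_A=0\}$. On $\Omega_A$ we have $\boldsymbol\pi_0=\mu_A/(2-\varepsilon)$, where $\mu_A(x):=\varepsilon u_A^{|x_A|}$ is a product distribution. The same holds for $B$.

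We first bound $\gamma_1$ from below. Let $f_A$ and $f_B$ be the indicators of $\{x_A\ne0\}$ and $\{x_B\ne0\}$, standardized under $\boldsymbol\pi_\eta$, and put $c:=-\langle f_A,f_B\rangle$. Under $\boldsymbol\pi_0$ these events are disjoint, and each has probability $(1-\varepsilon)/(2-\varepsilon)$. Hence $c\to1-\varepsilon$ as $\eta\to0$.

The function $g:=f_A-f_B$ has $\|g\|^2=2(1+c)$. Since $M_2f_A=f_A$, we have $\langle g,M_2g\rangle\ge\langle g,f_A\rangle^2=(1+c)^2$, and similarly for $M_1$. Thus $\gamma_1\ge(1+c)/2$, and
$$\liminf_{\eta\to0}\,(2\gamma_1-1)\ge1-\varepsilon.\tag{18}$$

We next bound $\tau$ from above. As $\eta\to0$, the matrix $H$ on all functions converges to a matrix $H^0$. In the limit, an update sets a coordinate to zero whenever the opposite side contains a one. The set $\Omega_A\cup\Omega_B$ is closed under these updates, so $H^0$ is block triangular. Outside that set, updates can only remove ones. The corresponding block is therefore triangular, with diagonal entries $|x|\ge2$.

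The block on $\Omega_A\cup\Omega_B$ is self-adjoint with respect to $\boldsymbol\pi_0$. Its quadratic form at a function $f$ is $(\mathcal E_A+\mathcal E_B)/(2-\varepsilon)$, where
$$\mathcal E_A:=\sum_{l\in A}\mu_A\big[(f-P_lf)^2\big]$$
and $\mathcal E_B$ is defined in the same way.

For $U\subseteq A$, let $\chi_U$ be the product of the coordinates in $U$, each standardized under $\mu_A$. These functions form an orthonormal basis on $\Omega_A$, and $\chi_U(0)^2=u_A^{|U|}$. If $f=\sum_U\hat f_U\chi_U$ on $\Omega_A$, then $\mathcal E_A=\sum_U|U|\hat f_U^2$. Hence $\operatorname{var}_{\mu_A}f\le\mathcal E_A$, and the Cauchy–Schwarz inequality gives
$$(\mu_Af-f(0))^2\le W_A\mathcal E_A,\qquad W_A:=\sum_{j=1}^a\binom aj\frac{u_A^j}j.$$
The same statements hold for $B$. With $t:=\frac12(\mu_Af+\mu_Bf)$, it follows that
$$\begin{aligned}(2-\varepsilon)\operatorname{var}_{\boldsymbol\pi_0}f&\le\mu_A\big[(f-t)^2\big]+\mu_B\big[(f-t)^2\big]\\&\le\mathcal E_A+\mathcal E_B+\tfrac12(\mu_Af-\mu_Bf)^2\\&\le\big[1+\tfrac12(W_A+W_B)\big](\mathcal E_A+\mathcal E_B).\end{aligned}$$
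Thus $0$ is a simple eigenvalue of $H^0$, and all other eigenvalues are at least $[1+\frac12(W_A+W_B)]^{-1}$. By continuity of eigenvalues,
$$\limsup_{\eta\to0}\tau\le1+\tfrac12(W_A+W_B).\tag{19}$$

As $\varepsilon\to0$, we have $u_A\to\infty$ and $\varepsilon u_A^a\to1$, so $\varepsilon W_A\to1/a$. Likewise $\varepsilon W_B\to1/b$. By (18) and (19), we can choose $\eta=\eta(\varepsilon)>0$ so that
$$\tau_5\ge\frac{1+o(1)}{2\varepsilon},\qquad\tau\le\frac{1/a+1/b+o(1)}{2\varepsilon}.$$
This gives $\liminf\tau_5/\tau\ge ab/(a+b)$. Since $\gamma_1\to1$, (3) also gives $\tau\to\infty$. □

PROOF OF THEOREM 7. Let $\kappa$ denote the stated maximum. Layer $u$ and its adjacent layers form a copy of $K_{n_u,\bar n_u}$, so $\omega(G)\ge\kappa\ge\frac12$. By Corollary 5, it suffices to construct a $\kappa$-embedding.

Put $a_u:=\kappa/n_u$. We first find vectors $y_{uw}=-y_{wu}$, for adjacent nodes $u$ and $w$, such that
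$$|y_{uw}|^2=a_u+a_w-1,\qquad y_{uw}\cdot y_{uw'}=-(1-a_u)^+\quad(w\ne w').\tag{20}$$
For fixed $u$, the matrix of inner products prescribed by (20) is positive semidefinite. If $a_u\ge1$, it is diagonal with positive entries. If $a_u<1$, its quadratic form is
$$\sum_wa_w\xi_w^2-(1-a_u)\Big(\sum_w\xi_w\Big)^2.$$
By the Cauchy–Schwarz inequality, this is nonnegative provided that $(1-a_u)\sum_w1/a_w\le1$. That condition is equivalent to $\kappa\ge n_u\bar n_u/(n_u+\bar n_u)$, which holds.

Root the tree, and assign mutually orthogonal spaces $\mathcal V_u$ of sufficiently large dimension to its nodes. Realize the inner products at the root in its own space. Then proceed downward. At a node $u$ with parent $u'$, the vector $y_{u'u}$ has already been chosen. Realize the inner products at $u$ by taking, for each child $w$,
$$y_{uw}=c_u\,y_{u'u}+\text{a vector in }\mathcal V_u.$$
Here $c_u=(1-a_u)^+/|y_{u'u}|^2\ge0$, with $c_u=0$ if $y_{u'u}=0$. This is possible because any family with the prescribed Gram matrix splits into components parallel and orthogonal to the vector of the parent edge.

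We claim that the vectors $y_{u_{i-1}u_i}$ along any path $u_0,\dots,u_k$ have pairwise nonnegative inner products. By construction, the vector of a downward edge below the edge $uw$ is a nonnegative multiple of $y_{uw}$, plus a vector in the spaces assigned to $w$ and its descendants. This proves the claim for two edges on the same side of the highest node of the path. Now let the two edges lie on opposite sides of that node $u$, and let $w,w'$ be its children on the path. The inner product of their downward vectors is a nonnegative multiple of $y_{uw}\cdot y_{uw'}\le0$. The path traverses exactly one of them upward, which proves the claim.

Choose centers $o_u$ with $o_w-o_u=y_{uw}$. Expanding the square and retaining only the inner products of consecutive edges, we obtain
$$\begin{aligned}|o_{u_k}-o_{u_0}|^2&\ge\sum_{i=1}^k(a_{u_{i-1}}+a_{u_i}-1)+2\sum_{i=1}^{k-1}(1-a_{u_i})\\&=a_{u_0}+a_{u_k}+k-2,\end{aligned}$$
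with equality when $k=1$.

Finally, place the coordinates of layer $u$ at the vertices of a regular simplex centered at $o_u$, with squared side $2\kappa$. Use new orthogonal directions for each layer. The squared circumradius of this simplex is $\kappa-a_u$. Coordinates in layers $k\ge1$ edges apart are therefore at squared distance at least $2\kappa+k-2$, with equality when $k=1$. This is a $\kappa$-embedding. □

PROOF OF THEOREM 9. A copy of $K_{1,2}$ gives the lower bound in (14). For the upper bound, place the sites on a regular polygon with squared side $2\kappa-1$. The smallest squared distance within a class is $4\cos^2(\pi/m)(2\kappa-1)$. This equals $2\kappa$ when $\kappa$ is the right side of (14).

Now let $m\ge100$. With $\phi$ ranging over the $m$ multiples of $2\pi/m$ in $[0,2\pi)$, define
$$k(j):=\frac1m\sum_\phi(1-\cos4\phi)(1+\operatorname{sgn}\cos\phi)\cos j\phi,\qquad K_{ij}:=k(i-j).$$
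The coefficients of $\cos j\phi$ are nonnegative, so $K$ is positive semidefinite.

Pairing $\phi$ with $\phi+\pi$ shows that the sign term contributes nothing when $j$ is even. Hence $k(0)=1$, $k(\pm4)=-\frac12$, and $k(j)=0$ for all other even $j$ modulo $m$. The same pairing gives
$$q:=k(1)=\frac1m\sum_\phi\psi(\phi),\qquad\psi(\phi):=8(c^3-c^5),\quad c:=|\cos\phi|.$$
The function $\psi$ is twice continuously differentiable, its mean over a period is $32/(15\pi)$, and
$$\psi''=8c\,(6-29c^2+25c^4).$$
The factor in parentheses lies between $-3$ and $6-4c^2$, and $c(6-4c^2)\le2\sqrt2$. Thus $|\psi''|\le24$. The error bound for the trapezoidal rule yields
$$q\ge\frac{32}{15\pi}-\frac{24}{12}\Big(\frac{2\pi}m\Big)^2>0.679-0.008>\frac23.$$

It remains to check the other odd values of $j$. Let $z_j$, indexed modulo $m$, be unit vectors with Gram matrix $K$. For odd $j\not\equiv\pm1$, we have $z_j\cdot z_{\pm1}\le0$. Since $z_1\cdot z_{-1}=0$,
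$$k(j)\le z_j\cdot\big(z_0-q(z_1+z_{-1})\big)\le\sqrt{1-2q^2}<q.$$

Theorem 2 therefore applies with $p=1$ and $r=0$, and it gives $\gamma_1/(1-\gamma_1)\le3\tau+1$. In terms of $x:=1/\tau\in(0,1]$, this says that $2\gamma_1-1\le(1+2x/3)^{-1}$. Consequently $\rho_5\le e^{-F(x)}\rho_2$, where
$$F(x):=2\ln\Big(1+\frac{2x}3\Big)+m\ln\Big(1-\frac x{m-1}\Big).$$
The function $F$ is concave, $F(0)=0$, and
$$F(1)\ge2\ln\frac53-\frac m{m-2}>1.0216-1.0205>0.$$
Hence $F>0$ on $(0,1]$, and $\rho_5<\rho_2$. □
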